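\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\texitem#1{\par\smallskip\noindent\hangindent 25pt\hbox to 25pt{\hss #1 ~}\ignorespaces}

\begin{document}

\title{Distributionally robust optimization over submodular ambiguity sets with a nearly optimal number of evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natarajan, Padmanabhan and Ramachandra proved that the worst-case expectation of a maximum of $K$ supermodular functions, subject to $L$ submodular expectation constraints, is computable in polynomial time from evaluation oracles. For $N$ random variables with $B$ values each and prescribed marginals, existing cutting plane bounds on the number of evaluations are at least quadratic in $B$. We give a deterministic polynomial time algorithm that reaches accuracy $\epsilon$ with $K(L+1)B$ evaluations, up to a factor polynomial in $N$ and in the logarithms of $B$, $K$ and $1/\epsilon$. Arbitrary linear constraints on the marginals are met exactly and need no evaluations. We also prove that $K(L+1)B/6$ evaluations are necessary for $N=3$ and $K,L+1\le B$, so the dependence on $K$, $L$ and $B$ is simultaneously optimal up to logarithms. The algorithm replaces the ellipsoid method by a sequence of polynomial sized linear programs. For Lipschitz functions of continuous uncertainty, it allows fully specified marginals and uses a number of evaluations nearly linear in $1/\epsilon$.
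\end{abstract}

\section{Introduction}\label{sec:intro}
In distributionally robust optimization, a decision is judged by its largest expected cost over an ambiguity set ${\cal P}$. For a fixed decision this is the value
\begin{equation}\label{eq:rho}
\rho^*:=\sup_{\PP\in{\cal P}}\EE_\PP[g(\tilde\xi)],\qquad g(\xi):=\max_{k\in[K]}g_k(\xi).
\end{equation}
Natarajan, Padmanabhan and Ramachandra \cite{NPR} introduced ambiguity sets defined by upper bounds on expectations of submodular functions $f_1,\ldots,f_L$. We write these sets with the univariate information shown separately:
\begin{equation}\label{eq:amb}
{\cal P}:=\Big\{\PP\text{ on }\textstyle\prod_{i\in[N]}\Xi_i\ \Big|\ p(\PP)\in{\cal Q},\ \ \EE_\PP[f_l(\tilde\xi)]\le\gamma_l\ \ \forall l\in[L]\Big\}.
\end{equation}
Here each $\Xi_i\subset\mathbb{R}$ has at most $B$ points, $p(\PP)$ lists the marginal probabilities $\PP(\tilde\xi_i=a)$, and ${\cal Q}$ is an explicitly given rational polyhedron. The polyhedron may impose nothing, bound some marginal moments, or fix all the marginals.

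The main theorem of \cite{NPR}, their Theorem 4.1, states that $\rho^*$ is computable in polynomial time when the $g_k$ are supermodular and all functions have evaluation oracles. The oracles are the only access to the functions, and one call may require solving a recourse problem. This paper determines how many calls are needed, up to logarithms and a polynomial in $N$. Its contributions are the following.

\texitem{(a)} \textit{An algorithm for discrete uncertainty:} We solve \eqref{eq:rho} to accuracy $\epsilon$ in polynomial time with $\tilde O(N^{11}K(L+1)B)$ oracle calls, where $\epsilon$ enters only through logarithms. The bound does not depend on ${\cal Q}$. All optimization problems solved along the way are explicit linear programs of polynomial size.

\texitem{(b)} \textit{A matching lower bound:} Even a randomized algorithm needs $\Omega(K(L+1)B)$ calls, already for three random variables.

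\texitem{(c)} \textit{An algorithm for continuous uncertainty:} We sharpen the pseudo-polynomial bound of \cite[Theorem 5.1]{NPR} to a number of calls nearly linear in $1/\epsilon$. Entire marginal distributions may be prescribed, which amounts to infinitely many constraints.

\medskip
Section \ref{sec:rel} discusses earlier algorithms. Sections \ref{sec:disc} and \ref{sec:cont} treat discrete and continuous uncertainty, and Section \ref{sec:conc} concludes. The proofs are in Appendix A, and the standard facts they use are stated in Appendix B.

\subsection{Notations}
We write $[N]=\{1,\ldots,N\}$, and $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum. A sublattice is a set, possibly empty, closed under both operations. A function $F$ is submodular if $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$ for all $x,y$, and supermodular if $-F$ is submodular. The symbol $\tilde O$ hides polylogarithmic factors.

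Let $X=\{0,\ldots,B-1\}^N$. A \emph{marginal vector} is an array $p=(p_i(a))\ge0$ whose mass $|p|=\sum_ap_i(a)$ is the same for all $i$ and is at most $1$. A \emph{coupling} of $p$ is a nonnegative measure on $X$ with marginals $p$. For a separable function $u(x)=\sum_iu_i(x_i)$ we put $u(p)=\sum_{i,a}u_i(a)p_i(a)$, which is the integral of $u$ under any coupling. For any $F:X\to\mathbb{R}$ we put
\[
\hat F(p):=\min\Big\{\sum_xF(x)\pi(x)\ \Big|\ \pi\text{ is a coupling of }p\Big\}.
\]

\section{Algorithms for submodular ambiguity sets}\label{sec:rel}
The proof in \cite{NPR} applies the ellipsoid method to the dual of \eqref{eq:rho} and separates by $K$ submodular minimizations. For bivariate constraints and piecewise quadratic costs, \cite[Theorem 4.3]{NPR} also gives a compact linear program, which reads all $B^2$ values of each constraint function. With fixed marginals and $L=0$, the problem is one of multimarginal optimal transport, and Altschuler and Boix-Adser\`a \cite{AB} give a general reduction of that problem to dual separation. Wu, He and Tawarmalani \cite{WHT} give a strongly polynomial separation algorithm for the convex envelope of a minimum of two submodular functions, which corresponds to $K=2$ and $L=0$. For continuous uncertainty, discretization goes back to Bach \cite{Bach}. Axelrod, Liu and Sidford \cite{ALS} accelerate it for minimization over a box, and Burer, Natarajan and Willemsen \cite{BNW} study semidefinite relaxations in the quadratic case.

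Table \ref{tab} shows what general high-accuracy methods yield when the marginals are fixed. The first three rows are our own counts from the published iteration bounds, granting each method its regularity assumptions. The first uses $\tilde O(N^2B^2)$ evaluations per submodular minimization. The next two use $NB$ evaluations per subgradient of a Lov\'asz extension.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Oracle calls, up to logarithms\\
\midrule
Dual approach of \cite{NPR} with the routines of \cite{LSW,JLSW} & $K(L+1)(L+NB)N^2B^2$\\
Cutting planes \cite{LSW,JLSW} on the $KNB$ conditional marginals & $K^2(L+1)N^2B^2$\\
Blockwise cutting planes of Dong et al.\ \cite{DJLPY} & $K(L+1)N^2B^2$\\
Theorem \ref{thm:main} & $K(L+1)N^{11}B$\\
Lower bound, Theorem \ref{thm:lower} & $K(L+1)B$\\
\bottomrule
\end{tabular}
\caption{Number of evaluations needed to solve \eqref{eq:rho} to high accuracy.}\label{tab}
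\end{table}

Faster submodular minimization, such as \cite{EN}, cannot by itself make the first row subquadratic in $B$. Fixed marginals give the dual about $NB$ variables, so the iteration bound is at least of that order. Each separation from scratch needs $\Omega(KB)$ evaluations.

Our proof builds on several earlier ideas. Devanur et al.\ \cite{DDSSS} showed that nonnegative submodular set functions are approximated within a quadratic factor by directed cut functions. Axiotis et al.\ \cite{AKMSV} used such approximations repeatedly to minimize sums of submodular set functions. The description of sublattices by pairs of coordinates is classical \cite{Topkis}. Truncated subgradients were combined with entropy by Graur, Jiang and Sidford \cite{GJS}, and our maximum entropy iteration follows totally corrective boosting \cite{WLR}. Charging lazy updates to a barrier potential is in the spirit of \cite{DJLPY,CKLPPS}.

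\section{Discrete uncertainty}\label{sec:disc}
\subsection{A nearly linear number of evaluations}
We work under three assumptions.\\
\texttt{Assumption (A1):} $|\Xi_i|\le B$ for all $i\in[N]$, where $N,B\ge2$.\\
\texttt{Assumption (A2):} Every $f_l$ is submodular and every $g_k$ is supermodular.\\
\texttt{Assumption (A3):} Each of these $K+L$ functions has its own polynomial time evaluation oracle, with rational values in a known interval $[-R,R]$.

We set $\rho^*=-\infty$ if ${\cal P}$ is empty. A distribution $\PP$ is an \emph{$\epsilon$-solution} if
\[
p(\PP)\in{\cal Q},\qquad \EE_\PP[f_l(\tilde\xi)]\le\gamma_l+\epsilon\quad\forall l\in[L],\qquad \EE_\PP[g(\tilde\xi)]\ge\rho^*-\epsilon.
\]

\begin{theorem}\label{thm:main}
Let (A1)--(A3) hold and let $0<\epsilon\le R$. There is a deterministic algorithm that either correctly reports that ${\cal P}$ is empty, or returns an $\epsilon$-solution $\PP_\epsilon$ and a number $\rho_\epsilon$ with $\rho^*-\epsilon\le\rho_\epsilon\le\EE_{\PP_\epsilon}[g(\tilde\xi)]$. The distribution $\PP_\epsilon$ is a mixture of at most $K$ comonotonic distributions. The algorithm makes
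\[
O\Big(N^{11}\,K(L+1)\,B\,\log^2B\,\log^3\frac{NKR}{\epsilon}\Big)
\]
oracle calls in total. Its running time is polynomial in $N$, $K$, $L$, $B$, the encoding length of $({\cal Q},\gamma,R,\epsilon)$ and the evaluation time of the oracles.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

Some comments on the proof and the scope of the theorem follow.

\texitem{(a)} Conditioning on the maximal piece of $g$, as in the proof of \cite[Theorem 4.3]{NPR}, gives $K(L+1)$ convex constraints. For each one we keep a separable minorant of its submodular function. We also keep an explicit \emph{sketch} that approximates the remaining slack at every point within a factor $4N^2$. A sketch costs $\tilde O(N^9B)$ evaluations (Lemma \ref{lem:sketch}). The main step, Lemma \ref{lem:outer}, shows that on average only $\tilde O(N^2)$ sketches per constraint are needed. The dimension of the convex program does not enter this count.

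\texitem{(b)} Suppose that, apart from an explicit separable term, each function depends on a known set of at most $n$ coordinates, with $n\ge2$. Then $N$ can be replaced by $n$ in the bound. Indeed, Lemma \ref{lem:outer} applies with each function on its own $n$-dimensional grid, and the separable terms are linear in the marginals. For the bivariate ambiguity sets of \cite{NPR} and piecewise affine costs, this gives $\tilde O(KLB)$ evaluations for any $N$.

\texitem{(c)} The exact polynomial time result of \cite{NPR} is recovered by taking $\log(1/\epsilon)$ polynomially large. If ${\cal P}\ne\emptyset$ and $y^*$ are optimal multipliers of the $L$ constraints, then $\rho^*-\epsilon\le\rho_\epsilon\le\rho^*+\epsilon\|y^*\|_1$. Both $\rho^*$ and a basic $y^*$ have polynomial encoding length, so continued fractions give $\rho^*$ \cite{Schrijver}. The precision required may grow with $B$. We therefore claim the nearly linear count only in the form stated, with its logarithmic dependence on $\epsilon$.

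\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Let $B\ge2$, $1\le K\le B$ and $0\le L<B$. Put $N=3$, $R=4B^3$ and $\epsilon=1/(2B^3)$. Suppose a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying (A1)--(A3) with ${\cal P}\neq\emptyset$. Then it makes at least $K(L+1)B/6$ oracle calls in the worst case.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

For these parameters Theorem \ref{thm:main} uses $O(K(L+1)B\log^5B)$ calls. In particular the product $KL$ is unavoidable, although the input has only $K+L$ functions.

\section{Continuous uncertainty}\label{sec:cont}
We now use the following assumptions.\\
\texttt{Assumption (A1'):} $\Xi_i=[0,b_i]$ with rational $0<b_i\le b$, and $N\ge2$.\\
\texttt{Assumption (A2'):} The $f_l$ are submodular and the $g_k$ are supermodular. All are $M$-Lipschitz in the infinity norm and have polynomial time oracles with rational values at rational points.\\
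\texttt{Assumption (A3'):} The condition $p(\PP)\in{\cal Q}$ is replaced by $\tilde\xi_i\sim\PP_i$ for $i$ in a possibly empty set $I\subseteq[N]$. The $\PP_i$-probability of an interval with rational endpoints is rational and computable in polynomial time.

\begin{theorem}\label{thm:cont}
Let (A1')--(A3') hold and let $0<\epsilon\le Mb$. There is a deterministic algorithm that either correctly reports that ${\cal P}$ is empty, or returns an $\epsilon$-solution with exactly the prescribed marginals. It makes
\[
O\Big(N^{11}\,K(L+1)\,\frac{Mb}{\epsilon}\,\log^5\frac{NKMb}{\epsilon}\Big)
\]
oracle calls and runs in time polynomial in the input size and $Mb/\epsilon$. For $\epsilon\le Mb/12$, every algorithm that succeeds with probability at least $2/3$ needs $\Omega(KMb/\epsilon)$ calls.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

The case $I=\emptyset$ is the setting of \cite[Theorem 5.1]{NPR}. That theorem also takes a finitely supported member of ${\cal P}$ as input, which is not needed here.

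\section{Conclusion}\label{sec:conc}
Up to logarithms and a polynomial in $N$, the worst-case expectation over a submodular ambiguity set costs $K(L+1)B$ evaluations, whatever linear constraints are placed on the marginals. The improvement concerns oracle calls: for the remaining work we claim only polynomial time. The exponent of $N$ is large, so for general functions the bound improves on Table \ref{tab} when $B$ exceeds roughly $N^9$. It would be of interest to lower this exponent, and to compute $\rho^*$ exactly with a nearly linear number of calls that is independent of the encoding length.

\section*{Appendix}
\subsection*{Appendix A}
We identify $\prod_i\Xi_i$ with $X$ by listing each $\Xi_i$ in increasing order. If $|\Xi_i|<B$, we repeat its largest value, which preserves submodularity, and let ${\cal Q}$ give the extra labels probability zero. Facts (F1)--(F3) are stated in Appendix B.

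A \emph{pairwise lattice} is a set
\[
E=\{x\in X\mid (x_i,x_j)\in E_{ij}\ \ \forall i<j\},
\]
where each $E_{ij}$ is an explicitly listed sublattice of $\{0,\ldots,B-1\}^2$. Let ${\cal M}(E)$ be the polytope of families $\mu=(\mu_{ij})_{i<j}$ of probability distributions on the sets $E_{ij}$ whose univariate marginals agree. Write $p(\mu)$ for the common marginal vector. This polytope has polynomial size, and each $x\in E$ gives a member $e_x$ consisting of point masses. By (F3), the comonotonic coupling of $p(\mu)$ is supported in $E$ for every $\mu\in{\cal M}(E)$.

The first lemma finds, for all labels of one coordinate together, points where a nonnegative submodular function is small.

\begin{lemma}\label{lem:cover}
Let $s\ge0$ be submodular on $X$, let $\theta>0$ and $i\in[N]$, and let $E$ be a pairwise lattice on which $s\le4N^2\theta$. In polynomial time and with $O(N^7B\log B)$ evaluations of $s$, one can find a set $G\subseteq\{y\in E\mid s(y)\le2\theta\}$ such that every $x\in E$ with $s(x)\le\theta$ has $x_i=y_i$ for some $y\in G$.
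\end{lemma}

\begin{proof}
Put $\delta=1/(4N^2)$. Let $H(\mu)\in[0,N^2\ln B]$ be the sum of the entropies of the $\mu_{ij}$. Call a label $a$ \emph{marked} if $a=y_i$ for some $y\in G$. Start with $G=\emptyset$ and ${\cal M}={\cal M}(E)$, and repeat the following round while ${\cal M}\ne\emptyset$.

\texitem{(i)} Let $\nu$ be the maximizer of $H$ on ${\cal M}$. Compute a rational $\mu\in{\cal M}$ with $\|\mu-\nu\|_1\le\delta/2$.

\texitem{(ii)} Let $\pi$ be the comonotonic coupling of $p(\mu)$. By (F2), at most $NB$ evaluations give a separable $w\le s$ that equals $s$ on the support of $\pi$. Add to $G$ all support points with $s\le2\theta$. These points lie in $E$.

\texitem{(iii)} Find a vector $\phi\ge0$ such that
\begin{equation}\label{eq:phi}
\ip{\phi}{\mu'}=1-\frac{\delta}{\theta}\,w(p(\mu'))\qquad\forall\mu'\in{\cal M}(E).
\end{equation}

\texitem{(iv)} Let $\bar\phi=\min(\phi,1)$ entrywise. In one fixed table $E_{jj'}$ involving coordinate $i$, let $\chi$ be the indicator of the cells whose $i$th label is marked, and let $\chi=0$ on the other tables. Put $c=\bar\phi-\chi$ and add to ${\cal M}$ the inequality $\ip{c}{\cdot}\ge1-\delta$.

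\medskip\noindent\textit{Step (1): Each round takes polynomial time.}
Let $d\le N^2B^2$ be the number of entries of $\mu$. The function $H$ is $1$-strongly concave in the Euclidean norm. Hence any point of ${\cal M}$ whose entropy is within $\delta^2/(8d)$ of the maximum serves in (i). To find one, replace $-t\ln t$ by a rational concave piecewise linear function within $\delta^2/(16d^2)$ of it on $[0,1]$, and solve a linear program. Polynomially many pieces suffice.

For (iii), write ${\cal M}(E)=\{\mu'\ge0\mid A\mu'=a\}$, and write the right side of \eqref{eq:phi} as $\ip{h}{\mu'}$. It is nonnegative on ${\cal M}(E)$, because $p(\mu')$ has a coupling supported in $E$, where $w\le s\le\theta/\delta$. Linear programming duality gives $v$ with $h-A^{\top}v\ge0$ and $\ip{a}{v}\ge0$. Obtain $\phi$ from $h-A^{\top}v$ by adding $\ip{a}{v}$ to every entry of one table. The encoding length of $\phi$ depends only on $E$, $\theta$ and the values of $s$, so it does not grow from round to round.

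\medskip\noindent\textit{Step (2): The output is correct.}
Let $x\in E$ satisfy $s(x)\le\theta$. By \eqref{eq:phi} and $w\le s$, we have $\ip{\phi}{e_x}\ge1-\delta$. Since $\phi\ge0$ and $e_x$ is a $0$--$1$ vector,
\[
\ip{\bar\phi}{e_x}\ge\min\{1,\ip{\phi}{e_x}\}\ge1-\delta .
\]
Thus $e_x$ stays in ${\cal M}$ as long as $x_i$ is unmarked. When ${\cal M}$ becomes empty, $x_i$ must be marked.

\medskip\noindent\textit{Step (3): There are few rounds.}
After (ii), every support point $x$ of $\pi$ has $s(x)>2\theta$ or has $x_i$ marked. As $s\ge0$ and $2\delta\le1$,
\[
\ip{c}{\mu}\le\sum_x\pi(x)\Big(1-\frac{\delta}{\theta}s(x)-\one\{x_i\text{ marked}\}\Big)\le1-2\delta .
\]
The entries of $c$ lie in $[-1,1]$. Writing $c^2$ for the entrywise square, we also have $\ip{c^2}{\mu}\le\ip{\bar\phi+\chi}{\mu}\le2$. It follows from (i) that $\ip{c}{\nu}\le1-3\delta/2$ and $\ip{c^2}{\nu}\le3$.

Suppose there is a further round, with entropy maximizer $\nu'$. Then $\ip{c}{\nu'-\nu}\ge\delta/2$. The derivative of $H$ at $\nu$ in the direction $\nu'-\nu$ is nonpositive. So $\nu'$ vanishes wherever $\nu$ does, and $\sum_e(\nu'_e-\nu_e)\ln\nu_e\ge0$, where $e$ ranges over the entries with $\nu_e>0$. Since $\nu$ and $\nu'$ have equal total mass, this gives the Pythagorean inequality \cite{Csiszar}
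\[
H(\nu)-H(\nu')\ \ge\ \sum_e\Big(\nu'_e\ln\frac{\nu'_e}{\nu_e}-\nu'_e+\nu_e\Big).
\]
For every real $t$, the $e$th term is at least $t\nu'_e-(\exp(t)-1)\nu_e$. Take $t=\delta c_e/12$ and use $\exp(t)-1\le t+t^2$ for $|t|\le1$. We obtain
\[
H(\nu)-H(\nu')\ \ge\ \frac{\delta}{12}\ip{c}{\nu'-\nu}-\frac{\delta^2}{144}\ip{c^2}{\nu}\ \ge\ \frac{\delta^2}{48}.
\]
Hence there are at most $1+48\delta^{-2}N^2\ln B=O(N^6\log B)$ rounds, each with at most $NB$ evaluations.
\end{proof}

\begin{lemma}[Sketch]\label{lem:sketch}
Let $s:X\to[0,N+1]$ be submodular and let $0<\eta\le1$. In polynomial time and with $O(N^9B\log^2B\log(N/\eta))$ evaluations of $s$, one can construct a function $\sigma:X\to\mathbb{R}_+$ with
\begin{equation}\label{eq:sketch}
\sigma(x)\le s(x)\le4N^2\sigma(x)+\eta\qquad\forall x\in X.
\end{equation}
Moreover, the set $\{(\beta,w)\mid\beta\ge0,\ w\text{ separable},\ w\le\beta\sigma\text{ on }X\}$ is the projection of an explicit polyhedron of polynomial size.
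\end{lemma}

\begin{proof}
Put $\theta_r=(N+1)2^{-r}$. We construct pairwise lattices $D_0=X,D_1,D_2,\ldots$ such that
\begin{equation}\label{eq:sandwich}
\{x\mid s(x)\le\theta_r\}\ \subseteq\ D_r\ \subseteq\ \{x\mid s(x)\le2N^2\theta_r\}.
\end{equation}
This holds for $r=0$. Suppose $D=D_{r-1}$ is known, and put $\theta=\theta_r$ and $S=\{x\mid s(x)\le\theta\}$. Then $S\subseteq D$, and $s\le4N^2\theta$ on $D$.

\medskip\noindent\textit{Step (1): Witnesses for every pair of coordinates.}
We find a set $G\subseteq\{y\mid s(y)\le2\theta\}$ such that every $x\in S$ has the property
\begin{equation}\label{eq:wit}
\text{for all }i,j\in[N]\text{ there is }y^{ij}\in G\text{ with }y^{ij}_i\ge x_i\text{ and }y^{ij}_j\le x_j .
\end{equation}
Fix an ordered pair $i\ne j$ and let $q=\lceil\log_2B\rceil$. Say that $y$ \emph{covers $x$ at level $\ell$} if $y_i\ge x_i$ and $\lfloor y_j/2^\ell\rfloor\le\lfloor x_j/2^\ell\rfloor$. Start with $G^{ij}=\emptyset$. For $\ell=q,q-1,\ldots,0$, let $E^\ell$ be the set of points of $D$ that no current member of $G^{ij}$ covers at level $\ell$. Not being covered by a given $y$ is a condition of the form ``$x_j\ge a'$ implies $x_i>a$'', which is preserved by $\wedge$ and $\vee$. So $E^\ell$ is a pairwise lattice. Apply Lemma \ref{lem:cover} to $E^\ell$ and coordinate $i$, and add its output to $G^{ij}$.

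We claim that after this call every $x\in S$ is covered at level $\ell$. For $\ell=q$ we have $E^q=D$ and all the floors vanish, so the claim holds, with a point $y$ satisfying $y_i=x_i$. Now let $\ell<q$. Only $x\in S\cap E^\ell$ need be considered. Some earlier $y'\in G^{ij}$ covers $x$ at level $\ell+1$, so
\[
y'_i\ge x_i,\qquad\lfloor y'_j/2^\ell\rfloor\le\lfloor x_j/2^\ell\rfloor+1 .
\]
Lemma \ref{lem:cover} returns $y\in E^\ell$ with $y_i=x_i\le y'_i$. Since $y'$ does not cover $y$ at level $\ell$, we have $\lfloor y_j/2^\ell\rfloor<\lfloor y'_j/2^\ell\rfloor$. Therefore $y$ covers $x$ at level $\ell$, which proves the claim.

Let $G$ be the union of all the $G^{ij}$. Level $0$ gives \eqref{eq:wit} for $i\ne j$. The points found at level $q$ give it for $i=j$. We have used Lemma \ref{lem:cover} $O(N^2\log B)$ times.

\medskip\noindent\textit{Step (2): The next lattice.}
Let $D_r$ be the set of all $x\in X$ with property \eqref{eq:wit}, so $S\subseteq D_r$. For $i=j$, the condition restricts a single coordinate. For $i\ne j$, it is preserved when $x_i$ decreases or $x_j$ increases, so it defines a sublattice in these two coordinates. Thus $D_r$ is a pairwise lattice.

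For $x\in D_r$, the point $\bigwedge_jy^{ij}$ is at most $x$ and has $i$th coordinate $x_i$. Hence $x=\bigvee_i\bigwedge_jy^{ij}$. Submodularity and $s\ge0$ show that both $s(y\wedge y')$ and $s(y\vee y')$ are at most $s(y)+s(y')$. Therefore $s(x)\le\sum_{i,j}s(y^{ij})\le2N^2\theta$, and \eqref{eq:sandwich} holds.

\medskip\noindent\textit{Step (3): The sketch.}
Stop at the first index $T$ with $2N^2\theta_T\le\eta$, so $T=O(\log(N/\eta))$. Put $\sigma_r=\theta_{r+1}$ for $r<T$ and $\sigma_T=0$, and define
\[
\sigma(x)=\min\{\sigma_r\mid 0\le r\le T,\ x\in D_r\}.
\]
Let $r$ be the largest index with $x\in D_r$. If $r=T$, then $\sigma(x)=0\le s(x)\le\eta$. Otherwise $x\notin D_{r+1}$, and \eqref{eq:sandwich} gives $\sigma(x)=\theta_{r+1}<s(x)\le4N^2\theta_{r+1}$. This proves \eqref{eq:sketch}.

Finally, $w\le\beta\sigma$ means that $w\le\beta\sigma_r$ on $D_r$ for each $r$. By (F3), this is equivalent to $w(p(\mu))\le\beta\sigma_r$ for all $\mu\in{\cal M}(D_r)$. For each nonempty ${\cal M}(D_r)$, duality expresses this by a linear system of polynomial size in $(\beta,w)$ and auxiliary variables.
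\end{proof}

The next lemma turns these coarse approximations into a solution of high accuracy. Its bound does not depend on the polytope $Z$ that couples the constraints.

\begin{lemma}\label{lem:outer}
Let $F_1,\ldots,F_m:X\to[0,1]$ be submodular, let $0<\eta\le1$, and let $Z$ be an explicit rational polytope. For $j\in[m]$, let $p^j$ and $\tau_j$ be explicit rational linear maps such that $p^j(z)$ is a marginal vector and $\tau_j(z)\in[0,1]$ for all $z\in Z$. In polynomial time and with $O(mN^{11}B\log^2B\log^2(N/\eta))$ evaluations in total, one can either find $z\in Z$ with
\begin{equation}\label{eq:approx}
\hat F_j(p^j(z))\le\tau_j(z)+2\eta\qquad\forall j\in[m],
\end{equation}
or correctly report that no $z^*\in Z$ satisfies
\begin{equation}\label{eq:exact}
\hat F_j(p^j(z^*))\le\tau_j(z^*)\qquad\forall j\in[m].
\end{equation}
\end{lemma}

\begin{proof}
We may assume $Z\ne\emptyset$. Put $\kappa=1/(8N^2)$. For a weight $y>0$ and a separable function $u$, define two affine functions of $z$:
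\[
r_j(u;z)=\eta+\tau_j(z)-u(p^j(z)),\qquad\psi_j(y,u;z)=\ln y-y\,r_j(u;z).
\]
For each $j$ the algorithm stores a weight $y_j>0$, a separable function $u^j$ with $-N\le u^j\le F_j$, and a sketch $\sigma^j$ of $F_j-u^j$ from Lemma \ref{lem:sketch}. Initially $y_j=1$ and $u^j=0$.

Let $\Omega_j$ be the set of triples $\omega=(\alpha,\beta,w)$ such that $|\alpha|\le1/4$, $0\le\beta\le1/2$, and $w$ is separable with $w\le\beta\sigma^j$. Define
\begin{equation}\label{eq:A}
A_j(z,\omega)=\psi_j(y_j,u^j;z)+\Big[\alpha\big(1-y_jr_j(u^j;z)\big)-\frac{|\alpha|}{2}\Big]+\Big[y_jw(p^j(z))-\beta\kappa\Big].
\end{equation}
Each iteration computes a saddle point $(\bar z,(\alpha_j,\beta_j,w^j)_{j\in[m]})$ of
\begin{equation}\label{eq:V}
V=\min_{z\in Z}\ \max_{\omega_j\in\Omega_j}\ \sum_jA_j(z,\omega_j)=\max_{\omega_j\in\Omega_j}\ \min_{z\in Z}\ \sum_jA_j(z,\omega_j).
\end{equation}
The constants $\ln y_j$ do not affect saddle points. After splitting $\alpha$ into its positive and negative parts, \eqref{eq:V} is a bilinear game on polyhedra of polynomial size, and its value is finite by (F1). So a saddle point exists and is found by linear programming, without oracle calls.

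If $|\alpha_j|<1/4$ and $\beta_j<1/2$ for all $j$, the algorithm returns $\bar z$. Otherwise it picks one $j$ with $|\alpha_j|=1/4$ or $\beta_j=1/2$, and \emph{refreshes} the data stored for this $j$ as in Step (3).

\medskip\noindent\textit{Step (1): A returned point satisfies \eqref{eq:approx}.}
Fix $j$, and write $p=p^j(\bar z)$ and $r=r_j(u^j;\bar z)$. The triple $(\alpha_j,\beta_j,w^j)$ maximizes $A_j(\bar z,\cdot)$. If $|1-y_jr|>1/2$, the first bracket in \eqref{eq:A} is maximized only when $|\alpha|=1/4$. Hence $y_jr\ge1/2$. By (F1), the maximum of the second bracket over $w$ is $\beta(y_j\hat\sigma^j(p)-\kappa)$. Since $\beta_j<1/2$, we get $y_j\hat\sigma^j(p)\le\kappa$. Together these give
\[
4N^2\hat\sigma^j(p)\le\frac1{2y_j}\le r .
\]
Now integrate \eqref{eq:sketch} against a coupling attaining $\hat\sigma^j(p)$. As $|p|\le1$,
\[
\hat F_j(p)\le u^j(p)+4N^2\hat\sigma^j(p)+\eta\le u^j(p)+r+\eta=\tau_j(\bar z)+2\eta .
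\]

\noindent\textit{Step (2): If \eqref{eq:exact} has a solution, then $V\le m\ln(1/\eta)$.}
For any $\omega=(\alpha,\beta,w)\in\Omega_j$, put
\begin{equation}\label{eq:update}
y'=(1+\alpha)y_j,\qquad u'=u^j+\frac{w}{1+\alpha}.
\end{equation}
Since $0\le\beta/(1+\alpha)\le1$ and $0\le\sigma^j\le F_j-u^j$, we have $u'\le F_j$. Substituting in \eqref{eq:A} gives, for all $z\in Z$,
\begin{align}
A_j(z,\omega)&=\psi_j(y',u';z)+\alpha-\ln(1+\alpha)-\frac{|\alpha|}2-\beta\kappa\notag\\
&\le\psi_j(y',u';z)-\frac{|\alpha|}4-\beta\kappa,\label{eq:gain}
\end{align}
where we used $\alpha-\ln(1+\alpha)\le\alpha^2\le|\alpha|/4$. If $z^*$ satisfies \eqref{eq:exact}, then $u'\le F_j$ implies $r_j(u';z^*)\ge\eta$. Thus
\[
A_j(z^*,\omega)\le\ln y'-y'\eta\le\ln(1/\eta).
\]
This holds for all $j$ and $\omega$, which proves the bound on $V$.

\medskip\noindent\textit{Step (3): A refresh increases $V$ by at least $\kappa/4$.}
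For the chosen $j$, form $(y',u')$ by \eqref{eq:update} from its saddle point triple $\omega_j$. We have $|\alpha_j|/4+\beta_j\kappa\ge\min\{1/16,\kappa/2\}=\kappa/2$. So \eqref{eq:gain} gives
\[
\psi_j(y',u';z)\ge A_j(z,\omega_j)+\kappa/2\qquad\forall z\in Z.
\]

Next we raise $u'$ to a bounded minorant $u''$. Write $u'(x)=U-\sum_id_i(x_i)$ with $U=\max_Xu'\le1$ and $d_i\ge0$. If $U\le0$, let $u''=0$. Otherwise let
\[
u''(x)=U-\sum_i\min\{d_i(x_i),U\}.
\]
In both cases $u'\le u''\le\max\{u',0\}\le F_j$ and $u''\ge1-N$. Replacing $u'$ by $u''$ does not decrease $\psi_j$.

Round the coefficients of $u''$ down, and round $y'$ to a positive rational. Do so finely enough that $u''$ changes by at most $1$, $y'$ changes by at most a factor $2$, and $\psi_j$ changes by at most $\kappa/4$ on $Z$. After $t$ refreshes we have $|\ln y'|=O(t+1)$, and $|r_j|\le N+2$ on $Z$. So $O(t+\log N)$ bits per number suffice. Store the results as the new $(y_j,u^j)$, and compute a new sketch $\sigma^j$.

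In the new game, let the maximizing player use $(0,0,0)$ for the index $j$ and keep the old saddle point triples for all other indices. For every $z\in Z$ the payoff exceeds the old payoff by at least $\kappa/4$. Hence the new value is at least $V+\kappa/4$.

\medskip\noindent\textit{Step (4): Counting.}
Initially $V\ge-2m$, as the zero triples show. By Steps (2) and (3), if \eqref{eq:exact} has a solution, then the algorithm returns a point after at most
\[
\frac{4m}{\kappa}\big(2+\ln(1/\eta)\big)\le32N^2m\big(2+\lceil\log_2(1/\eta)\rceil\big)
\]
refreshes. If the number on the right is exceeded, it reports that there is no solution. In all it computes $O(N^2m\log(2/\eta))$ sketches, including the first $m$. Lemma \ref{lem:sketch} gives the stated bounds.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}\\
For $k\in[K]$ and $l\in[L]$, define submodular functions with values in $[0,1]$ by
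\[
F_{k,0}=\frac{R-g_k}{2R},\qquad F_{k,l}=\frac{R+f_l}{2R}.
\]
For a target $t\in[-R,R]$, let $Z_t$ be the polytope of tuples $(p^1,\ldots,p^K,\tau)$ in which the $p^k$ are marginal vectors, $\tau\in[0,1]^{K(L+1)}$, and
\[
\sum_k|p^k|=1,\quad\sum_kp^k\in{\cal Q},\quad\sum_k\tau_{k,0}\le\frac{R-t}{2R},\quad\sum_k\tau_{k,l}\le\frac{R+\gamma_l}{2R}\ \ \forall l\in[L].
\]
Apply Lemma \ref{lem:outer} to $Z_t$ and the $m=K(L+1)$ constraints $\hat F_{k,l}(p^k)\le\tau_{k,l}$, with $\eta=\epsilon/(8KR)$.

Suppose some $\PP\in{\cal P}$ has $\EE_\PP[g]\ge t$. Let $\pi^k$ be the restriction of $\PP$ to the points where $k$ is the first index attaining the maximum in $g$. Let $p^k$ be its marginal vector and put $\tau_{k,l}=\sum_xF_{k,l}(x)\pi^k(x)$. This point lies in $Z_t$ and satisfies \eqref{eq:exact}. So a negative report from the lemma implies $\rho^*\le t$. For $t=-R$ it implies ${\cal P}=\emptyset$.

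Suppose instead that the lemma returns a point. Let $\pi^k$ be the comonotonic coupling of $p^k$, and put $\PP=\sum_k\pi^k$. Then $p(\PP)\in{\cal Q}$. By (F2) and \eqref{eq:approx}, $\sum_xF_{k,l}(x)\pi^k(x)\le\tau_{k,l}+2\eta$. Summing over $k$ and using $4KR\eta=\epsilon/2$ gives
\[
\EE_\PP[f_l]\le\gamma_l+\epsilon/2\quad\forall l\in[L],\qquad\EE_\PP[g]\ge\sum_k\sum_xg_k(x)\pi^k(x)\ge t-\epsilon/2 .
\]

First test $t=-R$, and report that ${\cal P}$ is empty if the answer is negative. Otherwise bisect $[t^-,t^+]=[-R,R]$. Move $t^-$ to the midpoint when a point is returned, and move $t^+$ to it when the answer is negative. Throughout, $\rho^*\le t^+$ and we hold a distribution for the target $t^-$. After $O(\log(2R/\epsilon))$ tests, $t^+-t^-\le\epsilon/2$. Return this distribution and $\rho_\epsilon=t^--\epsilon/2\ge\rho^*-\epsilon$. Multiplying the bound of Lemma \ref{lem:outer} by the number of tests completes the proof.\qed

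\bigskip\noindent\textbf{Proof of Theorem \ref{thm:lower}}\\
Let the algorithm make at most $q$ calls. In all instances below, ${\cal Q}$ imposes no constraint.

\smallskip\noindent\textit{Case (1): $L\ge1$.}
Take $\Xi_1=\{0,\ldots,B-1\}$, $\Xi_2=\{0,\ldots,K-1\}$ and $\Xi_3=\{0,\ldots,L\}$. Index the pieces by $k\in\Xi_2$ and put
\[
f_l(\xi)=-2\xi_1\xi_2+\one\{\xi_3=l\},\qquad g_k(\xi)=-2Lk\xi_1-2LB|\xi_2-k|+\one\{\xi_3\ge1\}.
\]
The $f_l$ are submodular and the $g_k$ are separable. Moreover
\[
g_k(\xi)-\sum_lf_l(\xi)=2L\xi_1(\xi_2-k)-2LB|\xi_2-k|\le0,
\]
with equality when $k=\xi_2$. Hence $g=\sum_lf_l$. Let $\gamma_l$ be the mean of $f_l$ under the uniform distribution, and put $\Gamma=\sum_l\gamma_l$. Every $\epsilon$-solution of this base instance has $\EE[g]\le\Gamma+L\epsilon$.

For each $(l,a,k)\in[L]\times\Xi_1\times\Xi_2$, form a modified instance by subtracting $\one\{\xi_1=a,\ \xi_2=k\}$ from $f_l$. Each mixed second difference of $f_l$ in $(\xi_1,\xi_2)$ was $-2$ and changes by at most $1$, so $f_l$ remains submodular. All values lie in $[-R,R]$. Keep $(\tilde\xi_1,\tilde\xi_2)$ uniform, and move probability $1/(KB)\le1/(L+1)$ from $\xi_3=0$ to $\xi_3=l$. The resulting distribution is feasible for the modified instance and has $\EE[g]=\Gamma+1/(KB)$. Since $(L+1)\epsilon<1/(KB)$, no distribution is an $\epsilon$-solution of both instances.

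With the same random bits, the runs on the two instances agree until a modified value is queried. So the run on the base instance queries such a value with probability at least $1/3$. Each call does this for at most one of the $KLB$ modifications. Therefore $q\ge KLB/3\ge K(L+1)B/6$.

\smallskip\noindent\textit{Case (2): $L=0$.}
Choose $(k,a)$ uniformly among the $KB$ possibilities. Let $g_k=\one\{\xi_1=a\}$ and let the other pieces vanish. An $\epsilon$-solution must give the event $\tilde\xi_1=a$ probability more than $1/2$. Fix the random bits and consider the first $q$ calls when all answers are zero. At most $q$ pairs $(k,a)$ would change one of these answers. The output after only zero answers is correct for at most $K$ pairs. Thus $2/3\le(q+K)/(KB)$, and $B\ge2$ gives $q\ge KB/6$.\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:cont}}\\
Subtract $f_l(0)$ from $f_l$ and $\gamma_l$, and subtract $\max_kg_k(0)$ from all pieces. Discard the pieces that now have $g_k(0)<-2Mb$, since they never attain the maximum. All remaining values lie in $[-R,R]$ with $R=3Mb$.

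Let $B=\lceil4Mb/\epsilon\rceil$ and partition each $[0,b_i]$ into $B$ intervals of equal length, represented by their left endpoints. On a product of such intervals, $g$ and each $f_l$ vary by at most $\epsilon/4$. Consider the discrete problem on the representatives, with bounds $\gamma_l+\epsilon/4$. For $i\in I$, let ${\cal Q}$ fix the probability of each representative to the $\PP_i$-probability of its interval. Rounding any member of ${\cal P}$ to the representatives gives a feasible distribution and loses at most $\epsilon/4$ in the objective. So the discrete value is at least $\rho^*-\epsilon/4$, and if the discrete problem is infeasible then ${\cal P}=\emptyset$.

Apply Theorem \ref{thm:main} with accuracy $\epsilon/4$. Define the output distribution as follows. Draw a point from the discrete solution, and for each $i\in I$ redraw coordinate $i$ from $\PP_i$ conditioned on its interval. The marginals in $I$ are then exactly the $\PP_i$, and each expectation changes by at most $\epsilon/4$. The total error is at most $3\epsilon/4$ in the objective and in each constraint. The bounds on calls and time follow from Theorem \ref{thm:main}.

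For the lower bound, take $I=\emptyset$, $b_1=b$ and vacuous constraints. Place $B'=\lfloor Mb/(6\epsilon)\rfloor\ge2$ disjoint open intervals of length $6\epsilon/M$ in $[0,b]$. Each supports an $M$-Lipschitz tent function of $\xi_1$ with height $3\epsilon$. Let one piece be one of these tents and let the other pieces vanish. An $\epsilon$-solution gives the corresponding interval probability at least $2/3$. The argument of Case (2) above shows that $KB'/6$ calls are needed.\qed

\subsection*{Appendix B: Review of submodularity}
The \emph{comonotonic coupling} of a marginal vector $p$ is its unique coupling supported on a chain. For $|p|=1$ it is the law of the $N$ quantile functions evaluated at one uniform random variable, and in general it is obtained by scaling. It can be computed by sorting the cumulative sums of $p$.

\texitem{(F1)} For every $F:X\to\mathbb{R}$ and every marginal vector $p$, we have $\hat F(p)=\max\{u(p)\mid u\text{ separable},\ u\le F\}$. This is linear programming duality.

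\texitem{(F2)} Let $F$ be submodular. A maximal chain of $X$ has $N(B-1)+1$ points. There is a unique separable function $w$ that agrees with $F$ on this chain, and it satisfies $w\le F$ on $X$. Taking a chain that contains the support of the comonotonic coupling of $p$ shows that this coupling attains $\hat F(p)=w(p)$. This is the greedy theorem of Edmonds and Lov\'asz \cite{Edmonds,Lovasz}; see \cite{Bach} for products of chains.

\texitem{(F3)} If two univariate marginals have a coupling supported in a sublattice of $\{0,\ldots,B-1\}^2$, then their comonotonic coupling is supported in that sublattice. To see this, maximize the expected product of the coordinates among couplings supported in the sublattice. If two support points were incomparable, moving equal mass from them to their meet and join would preserve the marginals and increase this expectation. So the maximizer is supported on a chain.

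\end{document}
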